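# Resolvents of Monotone Vector Fields in Hyperbolic Space Are Proximal Mappings up to a Bounded Error

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far the resolvents of a monotone vector field on a Hadamard manifold can be from the proximal mappings of a convex function. In the Euclidean plane the distance can grow linearly. We prove that in real hyperbolic space of curvature $-1$ it is bounded. For every set-valued monotone vector field there is one proper lower semicontinuous convex function whose proximal mappings are within an absolute constant of the resolvents of all orders, wherever these are defined. The constant depends neither on the field nor on the (finite) dimension. In particular, every firmly nonexpansive mapping of hyperbolic space is uniformly close to a proximal mapping. In pinched negative curvature we obtain an error that is logarithmic in the displacement. A linear error occurs whenever the manifold contains a flat plane, and also on a three-dimensional manifold whose curvature is at most $-1$ but unbounded below.

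**Keywords** Hadamard manifold · Monotone vector field · Resolvent · Yosida approximation · Firmly nonexpansive mapping · Proximal mapping

**Mathematics Subject Classifications (2020)** 47H05 · 47H09 · 53C20

## 1 Introduction

By Minty's theorem [18], the firmly nonexpansive self-mappings of a Hilbert space are exactly the resolvents $(I+\lambda A)^{-1}$ of maximal monotone operators. Moreau's proximal mappings [19] are the resolvents of subdifferentials, which Rockafellar [21] singled out by cyclic monotonicity. The two classes are far apart. If $A$ is the rotation of the plane by a right angle, then the distance between its resolvent and any given proximal mapping grows at least linearly along some sequence of points. Asplund's decomposition [4] splits a subdifferential off a monotone operator, but this example shows that the remainder need not be small.

Monotone vector fields on Riemannian manifolds go back to Németh [20], and proximal mappings on Hadamard manifolds were studied by Ferreira and Oliveira [14]. Li, López, Martín-Márquez and Wang [17] defined the resolvent $J_\lambda$ and the Yosida approximation $A_\lambda$ of a set-valued vector field $A$ on a Hadamard manifold. They proved that monotonicity of $A$ amounts to firm nonexpansivity of $J_\lambda$, and they closed their paper with the example of the proximal mapping $R^f_\lambda$ of a convex function $f$. Later work has carried these notions to geodesic spaces [3, 11, 22] and has examined when resolvents have full domain [10]. Proximal mappings appear there as one family of examples among several.

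We ask how much of the general theory this example accounts for: *how far can a resolvent be from a proximal mapping?* We have not found this question in the literature. The answer is very different from the Hilbert space one. In hyperbolic space of curvature $-1$, every monotone vector field admits a proper lower semicontinuous convex function $f$ such that
$$d\big(J_\lambda(x),R^f_\lambda(x)\big)\le C_0,\qquad \forall\lambda>0,\ \forall x\in\mathcal D(J_\lambda),$$
where $C_0$ is an absolute constant. No maximality, regularity or existence of singularities is assumed. On a Hadamard manifold with curvature between $-\kappa^2$ and $-1$, we prove the same statement with the bound $C+\frac12\log(1+d(x,J_\lambda(x)))$, where $C$ depends only on the manifold. We do not know whether the logarithm is needed there.

The proofs borrow several ideas. In hyperbolic space we describe tangent vectors by horospheres, as in Epstein's work [13], and we use the regularization of Lasry and Lions [16] and Glaeser's inequality [15]. In pinched curvature we use the convex hull theorem of Anderson [2] and Bowditch [8], and we build a convex function with prescribed slopes; for convex solutions of eikonal equations in Banach spaces, see [7]. Our last example exploits the growth of convex hulls in unbounded curvature, a phenomenon found by Ancona [1] and Borbély [6].

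Section 2 fixes the notation and reduces the problem to finite sets of vectors. Hyperbolic space is treated in Section 3 and pinched curvature in Section 4. Section 5 gives the two examples with linear error.

## 2 Preliminaries

Throughout, $M$ is a Hadamard manifold of finite dimension $m\ge2$. The distance $d$ is jointly convex and each $\exp_x^{-1}$ is $1$-Lipschitz. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $z=P_K(x)$ satisfies $\langle\exp_z^{-1}x,\exp_z^{-1}y\rangle\le0$ for all $y\in K$; see [9].

We identify a set-valued vector field $A$ with the set of pairs $(z,u)$ such that $u\in A(z)\subseteq T_zM$. It is *monotone* if
$$\langle u,\exp_z^{-1}z'\rangle+\langle u',\exp_{z'}^{-1}z\rangle\le0,\qquad\forall (z,u),(z',u')\in A. \tag{1}$$
In that case the *resolvent* and the *Yosida approximation* of order $\lambda>0$ are single-valued [17, Theorem 4]. They are given on $\mathcal D(J_\lambda)=\{\exp_z\lambda u:(z,u)\in A\}$ by
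$$J_\lambda(\exp_z\lambda u)=z,\qquad A_\lambda(x)=-\tfrac1\lambda\exp_x^{-1}J_\lambda(x).$$

A mapping $T:K\subseteq M\to M$ is *firmly nonexpansive* if, for all $x,y\in K$, the distance between the geodesics $[0,1]\to M$ from $x$ to $Tx$ and from $y$ to $Ty$ is nonincreasing. By [17, Proposition 5], this holds exactly when the pairs $(Tx,\exp_{Tx}^{-1}x)$ form a monotone vector field, and then $T=J_1$. If $T$ is merely nonexpansive, its *complementary vector field* $x\mapsto-\exp_x^{-1}Tx$ is monotone; see [17, Theorem 2].

Let $\Gamma_0(M)$ be the set of proper lower semicontinuous convex functions $f:M\to(-\infty,+\infty]$. We write $v\in\partial f(w)$ if $f(y)\ge f(w)+\langle v,\exp_w^{-1}y\rangle$ for all $y\in M$. The *proximal mapping*
$$R^f_\lambda(x)=\operatorname*{argmin}_{y\in M}\Big\{f(y)+\frac1{2\lambda}d^2(x,y)\Big\}$$
is well defined and nonexpansive on $M$ [5, Section 2.2]. By the first order optimality condition it is the resolvent of $\partial f$. Consequently $d(R^f_\lambda(x),R^f_\mu(x))\le|1-\mu/\lambda|\,d(x,R^f_\lambda(x))$, so $R^f_\lambda(x)$ is jointly continuous in $(\lambda,x)$.

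The minimum value $f_\lambda(x)$ is a convex function of $x$, and at each point it is touched from above by a smooth function. Hence it is $C^1$, with $\operatorname{grad}f_\lambda(x)=-\frac1\lambda\exp_x^{-1}R^f_\lambda(x)$. Therefore
$$\|A_\lambda(x)-\operatorname{grad}f_\lambda(x)\|\le\tfrac1\lambda\,d\big(J_\lambda(x),R^f_\lambda(x)\big). \tag{2}$$

By a *finite datum* we mean pairs $(z_i,u_i)$, $1\le i\le k$, which satisfy (1) and have $u_i\ne0$, together with numbers $\lambda_i>0$. We always put $t_i=\|u_i\|$ and $x_i=\exp_{z_i}\lambda_iu_i$.

**Lemma 1** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous. Suppose that for every finite datum there is $f\in\Gamma_0(M)$ with $d(z_i,R^f_{\lambda_i}(x_i))\le\omega(\lambda_it_i)$ for all $i$. Then for every monotone vector field there is $f\in\Gamma_0(M)$ with*
$$d\big(J_\lambda(x),R^f_\lambda(x)\big)\le\omega\big(d(x,J_\lambda(x))\big),\qquad\forall\lambda>0,\ \forall x\in\mathcal D(J_\lambda).$$

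*Proof* Let $A\neq\emptyset$ be monotone. Take a dense sequence $(z_i,u_i,\lambda_i)$ in $A\times(0,\infty)$ and a point $\bar x$ different from all $z_i$. For fixed $k$ and small $\varepsilon>0$, the vectors $u_i-\varepsilon\exp_{z_i}^{-1}\bar x$, $i\le k$, are nonzero and satisfy (1). Apply the hypothesis to them. Since proximal mappings are nonexpansive, for $\varepsilon$ small enough we obtain $g_k\in\Gamma_0(M)$ such that the points $w_{i,k}=R^{g_k}_{\lambda_i}(x_i)$ satisfy
$$d(z_i,w_{i,k})\le\omega(\lambda_it_i)+1/k,\qquad i\le k.$$
Normalize $g_k(w_{1,k})=0$. The subgradient inequality gives $g_k\ge-L\,d(\cdot,w_{1,k})$, with $L$ independent of $k$.

Along a subsequence, $w_{i,k}\to w_i$ for every $i$, and $g_k$ epi-converges to a lower semicontinuous function $f$. Here we use the sequential compactness of epi-convergence on separable metric spaces [12, Theorem 8.5]. The function $f$ is convex, because geodesics depend continuously on their endpoints. Moreover $f>-\infty$ and $f(w_1)\le0$, so $f\in\Gamma_0(M)$.

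Epi-convergence is preserved by adding a continuous function, and limits of minimizers are minimizers. Hence $w_i=R^f_{\lambda_i}(x_i)$. This proves the required inequality on a dense subset of $A\times(0,\infty)$, and the rest follows by continuity. $\square$

## 3 Resolvents in Hyperbolic Space

Give $\mathbb R\times\mathbb R^m$ the Lorentz form $\langle(\alpha,\xi),(\beta,\zeta)\rangle=-\alpha\beta+\xi\cdot\zeta$. Let $\mathbb H^m$ be the sheet of $\{\langle z,z\rangle=-1\}$ containing $o=(1,0)$, and let $\Sigma$ be the unit sphere of $\mathbb R^m$. In this section $C$ denotes absolute constants, independent in particular of $m$. Norms of Hessians are operator norms.

The vector $\exp_z^{-1}z'$ is a positive multiple of $z'+\langle z,z'\rangle z$. Thus (1) becomes
$$\langle u,z'\rangle+\langle u',z\rangle\le0. \tag{3}$$
We begin with a normalization, obtained by a classical minimax argument.

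**Lemma 2** *Any finite datum can be moved by an isometry so that $\langle u_i,o\rangle\le0$ for all $i$.*

*Proof* By (3), $\sum_{i,j}c_ic_j\langle u_i,z_j\rangle\le0$ for every probability vector $c$. By von Neumann's minimax theorem, some probability vector $c$ satisfies $\sum_jc_j\langle u_i,z_j\rangle\le0$ for all $i$. A positive multiple of $\sum_jc_jz_j$ lies in $\mathbb H^m$, and we move this point to $o$. $\square$

If $\nu$ is a unit tangent vector at $z$, then $\ell=z+\nu$ and $n=z-\nu$ are future null vectors with $\langle\ell,n\rangle=-2$. Such pairs are parametrized bijectively by
$$\ell=e^\rho(1,\eta),\qquad n=e^{-\rho}\big[(1,-\eta)+2(0,p)+|p|^2(1,\eta)\big], \tag{4}$$
where $\eta\in\Sigma$, $\rho\in\mathbb R$ and $p\in\eta^\perp$. We call $(\eta,\rho,p)$ the *coordinates* of $(z,\nu)$. The point $\eta$ is the endpoint at infinity of the ray $r\mapsto\exp_zr\nu$. The geodesic flow for time $r$ adds $r$ to $\rho$ and fixes $\eta$ and $p$. From (4) we get
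$$\langle\nu,o\rangle\le0\iff 1+|p|^2\le e^{2\rho}. \tag{5}$$
For two unit vectors with the same $\eta$, we get
$$\cosh d(z,z')=\cosh(\rho-\rho')+\tfrac12e^{-\rho-\rho'}|p-p'|^2. \tag{6}$$

**Lemma 3** *Along a smooth curve of unit tangent vectors, put $v=\dot\eta$ and let $Dp$ be the projection of $\dot p$ onto $\eta^\perp$. Then*
$$\langle\nu,\dot z\rangle=\dot\rho-p\cdot v,$$
$$4\langle\dot\nu,\dot z\rangle=e^{2\rho}|v|^2-e^{-2\rho}\big|2Dp+(|p|^2-1)v-2(p\cdot v)p\big|^2.$$

*Proof* The products of $\ell$ and $n$ with each other and with themselves are constant. So $\langle\nu,\dot z\rangle=-\frac12\langle n,\dot\ell\rangle$. Also $4\langle\dot\nu,\dot z\rangle=\langle\dot\ell,\dot\ell\rangle-\langle\dot n,\dot n\rangle$. The identity $\dot\ell=\dot\rho\ell+e^\rho(0,v)$ gives the first formula, as well as $\langle\dot\ell,\dot\ell\rangle=e^{2\rho}|v|^2$.

The vector $N=e^\rho n$ is null, so $\langle\dot n,\dot n\rangle=e^{-2\rho}\langle\dot N,\dot N\rangle$. Put $w=2Dp+(|p|^2-1)v$. Since $\dot p=Dp-(p\cdot v)\eta$,
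$$\dot N=(0,w)-2(p\cdot v)(0,\eta)+2(p\cdot Dp)(1,\eta).$$
Hence $\langle\dot N,\dot N\rangle=|w|^2+4(p\cdot v)^2-8(p\cdot v)(p\cdot Dp)=|w-2(p\cdot v)p|^2$. $\square$

The next inequality is the only further consequence of monotonicity that we need. It says that when one moves far ahead in almost the same direction, the norm of the field can drop only by a quadratically small amount.

**Lemma 4** *Let $(z,t\nu)$ and $(z',t'\nu')$ satisfy (3), where $t,t'>0$ and $\nu,\nu'$ are unit vectors with $\langle\nu,o\rangle\le0$ and $\langle\nu',o\rangle\le0$. Put $y=e^{-\rho}$ and $y'=e^{-\rho'}$. Then*
$$\max\Big\{\frac{t'^2}{t^2}\,\frac{y^2}{16},\ y'^2\Big\}+|\eta-\eta'|^2\ge\frac{y^2}{16}.$$

*Proof* Put $\delta=|\eta-\eta'|$. We may assume that $t'<t$, $y'\le y/4$ and $\delta\le y/4$. By (5), $y\le1$, $|p|\le1/y$ and $|p'|\le1/y'$.

Write $[\cdot,\cdot]=-\langle\cdot,\cdot\rangle$. Expanding (3) and using $[n,n']\ge0$, we obtain
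$$(t-t')\big([n,\ell']-[\ell,n']\big)\le(t+t')[\ell,\ell']=(t+t')\frac{\delta^2}{2yy'}.$$
Since $|p\cdot\eta'|\le|p|\delta\le\frac14$,
$$[n,\ell']=\frac y{y'}\Big(2-\frac{\delta^2}2-2p\cdot\eta'+\frac{|p|^2\delta^2}2\Big)\ge\frac{47}{32}\,\frac y{y'}.$$
The same formula with the roles exchanged gives
$$[\ell,n']\le\frac{y'}y\Big(2+\frac{2\delta}{y'}+\frac{\delta^2}{2y'^2}\Big)\le\frac9{32}\,\frac y{y'}.$$
Therefore $(t-t')/(t+t')\le\delta^2/(2y^2)$. It follows that $1-t'^2/t^2\le2\delta^2/y^2$, which implies the assertion. $\square$

Fix a finite datum normalized as in Lemma 2. Let $(\eta_i,\rho_i,p_i)$ be the coordinates of $(z_i,u_i/t_i)$, and put $y_i=e^{-\rho_i}\le1$. We encode the numbers $t_i$ and $y_i$ in one scalar function of $(\eta,s)\in\Sigma\times\mathbb R$. The symbol $\nabla$ denotes covariant differentiation on $\Sigma$, and a subscript $s$ denotes $\partial/\partial s$.

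**Lemma 5** *Let $\varepsilon>0$. There is a smooth function $U:\Sigma\times\mathbb R\to(0,1]$, with $\inf U>0$ and with $U=1$ for all sufficiently negative $s$, such that*
$$U_s\le0,\qquad|\nabla U|^2<4(U_s+2U),\qquad|\nabla^2U|\le7. \tag{7}$$
*Moreover, there are numbers $s_i^*$ such that, at the point $(\eta_i,s_i^*)$,*
$$\big|e^{s_i^*}\sqrt U-t_i\big|\le\varepsilon,\qquad y_i/5\le\sqrt U\le2y_i. \tag{8}$$

*Proof* For $\xi\in\mathbb R^m$ and $s\in\mathbb R$ define
$$W(\xi,s)=\min\Big\{1,\ \min_j\big(\max\{t_j^2e^{-2s},y_j^2\}+|\xi-\eta_j|^2\big)\Big\},$$
$$V(\xi,s)=\max_{\zeta\in\mathbb R^m}\big(W(\zeta,s)-2|\xi-\zeta|^2\big).$$
Then $0<W\le V\le1$. Both functions are nonincreasing and $2$-Lipschitz in $s$, and both equal $1$ for very negative $s$.

The function $V+2|\xi|^2$ is convex in $\xi$, being a maximum of affine functions. The function $V-2|\xi|^2$ is concave in $\xi$, being the maximum over $\zeta$ of the jointly concave function $(W(\zeta,s)-|\zeta|^2)-|\zeta-2\xi|^2$. Thus the Euclidean gradient $V_\xi$ exists and is $4$-Lipschitz in $\xi$. It equals $4(\zeta-\xi)$, where $\zeta$ is a maximizer in the definition of $V$.

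Let $h>0$ and $\theta=1-e^{-2h}$. For any $\zeta'$ we have
$$|\zeta'-\eta_j|^2\ge(1-\theta)|\zeta-\eta_j|^2-\tfrac{1-\theta}\theta|\zeta-\zeta'|^2,$$
and hence
$$W(\zeta',s+h)\ge(1-\theta)W(\zeta,s)-\tfrac{1-\theta}\theta|\zeta-\zeta'|^2.$$
The choice $\zeta'=\zeta-2\theta(\zeta-\xi)$ gives
$$V(\xi,s+h)\ge(1-\theta)V(\xi,s)+(2\theta-4\theta^2)|\zeta-\xi|^2.$$
Letting $h\to0$, we find
$$|V_\xi|^2\le4(V_s+2V)\quad\text{almost everywhere.} \tag{9}$$

Put $s_i=\log(t_i/y_i)$. Since $W(\zeta,s_i)\le y_i^2+|\zeta-\eta_i|^2$, we have $V(\eta_i,s_i)\le y_i^2$. By Lemma 4,
$$V(\eta_i,s_i+\log4)\ge W(\eta_i,s_i+\log 4)\ge y_i^2/16.$$
So $e^s\sqrt{V(\eta_i,s)}$ takes the value $t_i$ at some $s_i^*\in[s_i,s_i+\log4]$. At that point $y_i/4\le\sqrt V\le y_i$.

Finally, let $V^\beta$ be the mollification of $V$ in $(\xi,s)$ at a small scale $\beta>0$. It satisfies (9) by Jensen's inequality. Let $U$ be the restriction of $(1-\beta)V^\beta+\beta$ to $\Sigma\times\mathbb R$. The added constant makes the gradient inequality strict. The Euclidean gradient has norm at most $\sqrt8$, so the Hessian on $\Sigma$ has norm at most $4+\sqrt8<7$. For small $\beta$, (8) holds as well. $\square$

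We can now prove the main result. The gradient of the convex function will be parametrized by $(\eta,s)$. It will point towards $\eta$ and have norm $e^s\sqrt U$.

**Theorem 1** *There is an absolute constant $C_0$ such that, for every $m\ge2$ and every monotone vector field $A$ on $\mathbb H^m$, some $f\in\Gamma_0(\mathbb H^m)$ satisfies*
$$d\big(J_\lambda(x),R^f_\lambda(x)\big)\le C_0\qquad\text{and}\qquad\|A_\lambda(x)-\operatorname{grad}f_\lambda(x)\|\le\frac{C_0}\lambda$$
*for all $\lambda>0$ and all $x\in\mathcal D(J_\lambda)$.*

*Proof* By (2) and Lemma 1, it suffices to treat a finite datum, which we normalize as in Lemma 2. Choose $\varepsilon\in(0,1)$ with $\varepsilon\lambda_i\le1$ and $\varepsilon(t_i+1)\le1$ for all $i$. Let $U$ be given by Lemma 5.

*Step 1: auxiliary functions.* On $\Sigma\times\mathbb R$ put
$$E=U^{-1/2}\ge1,\qquad t=e^s/E,\qquad\tau=\log t,\qquad b=\tau_s=\frac{U_s+2U}{2U}.$$
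By (7), $0<b\le1$, and so $0\le E_s=(1-b)E\le E$. Also by (7),
$$|\nabla\tau|\le E\sqrt{2b},\qquad|\nabla^2\tau|\le CE^2. \tag{10}$$
Hence $|\nabla^lE|\le CE^{l+1}$ and $|\nabla^lt|\le CtE^l$ for $l=1,2$. Next put
$$F(\eta,s)=\int_{-\infty}^se^{r-s}E(\eta,r)\,dr,\qquad\sigma=\log F,\qquad a=\sigma_s=\frac EF-1.$$
For $r\le s$ we have $e^{r-s}E(\eta,s)\le E(\eta,r)\le E(\eta,s)$. Thus $F\ge1$, $E/2\le F\le E$ and $|\nabla^lF|\le CE^{l+1}$. Consequently
$$0\le a\le1,\qquad|\nabla^l\sigma|+|\nabla^la|\le CE^l\quad(l=1,2). \tag{11}$$

We need two more properties of $a$. First, $1-F/E=a/(1+a)$ and $\partial_s\big(e^s(1-F/E)\big)=e^sFE_s/E^2\ge0$. Therefore
$$a(\eta,r)\le2e^{s-r}a(\eta,s),\qquad r\le s. \tag{12}$$
Second, we have the Glaeser inequality
$$|\nabla a|\le CE\sqrt a. \tag{13}$$
To prove it, fix $(\eta,s)$, and let $E$, $a$ and $\nabla a$ denote the values at this point. Since $\sqrt{U(\cdot,s)}$ is $\sqrt2$-Lipschitz, we have $E(\cdot,s)\le2E$ within distance $1/(3E)$ of $\eta$. Taylor's formula in the direction of $-\nabla a$ gives
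$$0\le a-h|\nabla a|+CE^2h^2,\qquad0\le h\le1/(3E).$$
If $a>0$, take $h=\sqrt a/(3E)$. If $a=0$, then $\eta$ is a minimum point and $\nabla a=0$.

Now define
$$\varphi(\eta,s)=\int_{-\infty}^s(ta)(\eta,r)\,dr,\qquad q=\frac{\nabla\varphi}t,\qquad p=\nabla\sigma-q.$$
These are smooth, since $a=0$ for very negative $s$. Because $tE=e^s$, the estimates above give $|\nabla(ta)|\le Ce^s\sqrt a$ and $|\nabla^2(ta)|\le Ce^sE$. We integrate these, using (12) for the first and the monotonicity of $E$ for the second. This gives $|\nabla\varphi|\le Ce^s\sqrt a$ and $|\nabla^2\varphi|\le Ce^sE$. Direct differentiation gives $p_s=bq-a\nabla\tau$. Altogether,
$$|q|\le CE\sqrt a,\qquad|p|\le CE,\qquad|\nabla p|\le CE^2,\qquad|p_s|\le CE\sqrt{ab}. \tag{14}$$

*Step 2: a family of vectors.* Let $c_0>0$ be an absolute constant, to be chosen below, and put
$$\rho=c_0+\sigma+\varepsilon t.$$
Let $(z,\nu)(\eta,s)$ be the unit tangent vector with coordinates $(\eta,\rho,p)$, and let $u=t\nu$. Differentiate in a direction $(\dot\eta,\dot s)=(v,\alpha)$. By Lemma 3,
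$$\langle\nu,\dot z\rangle=a\alpha+q\cdot v+\varepsilon\dot t,\qquad\text{so}\qquad\langle u,\dot z\rangle=\dot\varphi+\varepsilon t\dot t. \tag{15}$$

We claim that $\langle\dot u,\dot z\rangle>0$ whenever $(v,\alpha)\ne0$. We have
$$t^{-1}\langle\dot u,\dot z\rangle=\varepsilon t\dot\tau^2+(b\alpha+\nabla\tau\cdot v)(a\alpha+q\cdot v)+\langle\dot\nu,\dot z\rangle.$$
Put $X=\sqrt{ab}\,|\alpha|$ and $Y=E|v|$. By (10), (14) and $a,b\le1$, the middle term is at least $X^2-C(XY+Y^2)$. Since $Dp=\nabla_vp+\alpha p_s$ and $E\ge1$, (14) also gives
$$\big|2Dp+(|p|^2-1)v-2(p\cdot v)p\big|\le CE(X+Y).$$
Using Lemma 3 and $e^\rho\ge e^{c_0}E/2$, we obtain
$$t^{-1}\langle\dot u,\dot z\rangle\ge\varepsilon t\dot\tau^2+X^2-C(XY+Y^2)+\frac{e^{2c_0}}{16}Y^2-Ce^{-2c_0}(X^2+Y^2),$$
where $C$ does not depend on $c_0$. Fix $c_0$ so large that the right-hand side is at least $\varepsilon t\dot\tau^2+Y^2$. This quantity vanishes only if $v=0$ and $b\alpha=0$. As $b>0$, the claim follows. In particular, $z:\Sigma\times\mathbb R\to\mathbb H^m$ is a local diffeomorphism.

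*Step 3: the convex function.* For very negative $s$ we have $t=e^s$, $\sigma=\varphi=0$ and $p=0$. For such $s$, therefore, $z(\eta,s)=\exp_o((c_0+\varepsilon e^s)\eta)$.

Let $B$ be the closed ball of radius $c_0$ about $o$. Define $\Psi:\mathbb H^m\to\mathbb H^m$ as the identity on $B$, and outside $B$ by
$$\Psi\big(\exp_o((c_0+\varepsilon e^s)\eta)\big)=z(\eta,s).$$
Then $\Psi$ is the identity near $B$, so it is a local diffeomorphism everywhere. It is proper, because $\cosh d(o,z)\ge e^\rho/2$ and $\rho\ge\varepsilon e^s\inf\sqrt U$. Hence $\Psi$ is a covering map, and therefore a diffeomorphism. We may thus define
$$f=0\ \text{ on }B,\qquad f(z(\eta,s))=\varphi+\tfrac12\varepsilon t^2.$$

Near $B$, $f$ coincides with the convex function $d^2(\cdot,B)/(2\varepsilon)$. Outside $B$ it is smooth, and $\operatorname{grad}f(z)=u$ by (15). There $\operatorname{Hess}f(\dot z,\dot z)=\langle\dot u,\dot z\rangle\ge0$. So $f$ is locally convex along every geodesic, and hence convex.

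*Step 4: comparison with the datum.* A star denotes evaluation at $(\eta_i,s_i^*)$. By (8), $1/(2y_i)\le E^*\le5/y_i$, and so $1/(4y_i)\le F^*\le5/y_i$. Moreover $\varepsilon t^*\le1$. Together with (5) and (14), this gives
$$|\rho^*-\rho_i|\le c_0+3,\qquad e^{-\rho^*-\rho_i}\le4y_i^2,\qquad|p^*-p_i|\le C/y_i.$$
By (6), $d(z_i,z^*)\le C_1$ for an absolute constant $C_1$.

Put $x^*=\exp_{z^*}\lambda_iu^*$, so that $R^f_{\lambda_i}(x^*)=z^*$. The vectors $u_i$ and $u^*$ have the same coordinate $\eta_i$. By (6), the distance between the corresponding unit speed rays is nonincreasing. Thus
$$d(x_i,x^*)\le C_1+\lambda_i|t_i-t^*|\le C_1+1.$$
Since $R^f_{\lambda_i}$ is nonexpansive, $d(z_i,R^f_{\lambda_i}(x_i))\le2C_1+1=:C_0$. $\square$

*Remark 1* We have not tried to optimize $C_0$. By scaling, Theorem 1 holds in constant curvature $-\kappa^2$, $\kappa>0$, with $C_0/\kappa$ in place of $C_0$.

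For a nonexpansive mapping $T:M\to M$ and $0<t<1$, let $G_t(x)$ be the unique solution $z$ of $z=\exp_x(t\exp_x^{-1}Tz)$. These are the approximating curves of [17, Section 3].

**Corollary 1**

(i) *If $K\subseteq\mathbb H^m$ is any set and $T:K\to\mathbb H^m$ is firmly nonexpansive, then some $f\in\Gamma_0(\mathbb H^m)$ satisfies $d(Tx,R^f_1(x))\le C_0$ for all $x\in K$.*

(ii) *If $T:\mathbb H^m\to\mathbb H^m$ is nonexpansive, then some $f\in\Gamma_0(\mathbb H^m)$ satisfies $d(G_t(x),R^f_{t/(1-t)}(x))\le C_0$ for all $x\in\mathbb H^m$ and $t\in(0,1)$.*

*Proof* In (i), $T$ is the resolvent $J_1$ of a monotone vector field. In (ii), the point $z=G_t(x)$ satisfies $\exp_z^{-1}x=-\frac t{1-t}\exp_z^{-1}Tz$. So $G_t$ is the resolvent of order $t/(1-t)$ of the complementary vector field of $T$. $\square$

Because one function serves for all $\lambda$, we can also compare the vector fields themselves.

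**Corollary 2** *Let $A$ and $f$ be as in Theorem 1. For every $(z,u)\in A$ there is $(w,v)\in\partial f$ such that $\|v\|=\|u\|$ and*
$$d(\exp_zru,\exp_wrv)\le C_0,\qquad\forall r\ge0.$$

*Proof* Put $x_\lambda=\exp_z\lambda u$, $w_\lambda=R^f_\lambda(x_\lambda)$ and $v_\lambda=\frac1\lambda\exp_{w_\lambda}^{-1}x_\lambda\in\partial f(w_\lambda)$. Then $d(z,w_\lambda)\le C_0$, and so $\big|\|v_\lambda\|-\|u\|\big|\le C_0/\lambda$. By convexity of the distance, $d(\exp_zru,\exp_{w_\lambda}rv_\lambda)\le C_0$ for $0\le r\le\lambda$. Let $(w,v)$ be a cluster point of $(w_\lambda,v_\lambda)$ as $\lambda\to\infty$. It lies in $\partial f$ because $f$ is lower semicontinuous. $\square$

## 4 Resolvents in Pinched Negative Curvature

In this section the sectional curvatures of $M$ lie in $[-\kappa^2,-1]$, and constants depend only on $\kappa$ and $m$. We write $|xy|=d(x,y)$. The symbols $\lesssim$ and $\approx$ denote inequality and equality up to an additive constant. We say that $y$ *lies between* $x$ and $z$ if $|xy|+|yz|\approx|xz|$.

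The following facts are standard. The constants in each conclusion depend on those in the hypothesis. Every chain of applications below has bounded length, so all constants remain uniform.

**Lemma 6**

(i) *If $\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle\le0$, then $y$ lies between $x$ and $z$.*

(ii) *Let $y$ and $y'$ lie between $x$ and $z$, with $|xy|\le|xy'|$. Then $y$ lies between $x$ and $y'$, and $y'$ lies between $y$ and $z$.*

(iii) *If $y$ lies between $x$ and $z$, and $y,z\ne x$, then $\angle_x(y,z)\le Ce^{-|xy|}$.*

(iv) *The closed convex hull of a closed star-shaped set $S$ lies in the $C$-neighborhood of $S$.*

*Proof* In (i), comparison with $\mathbb H^2$ gives $\cosh|xz|\ge\cosh|xy|\cosh|yz|$.

For (ii), the four-point condition of Gromov hyperbolicity [9, Chapter III.H] gives
$$|yy'|+|xz|\lesssim\max\{|xy|+|y'z|,\ |xy'|+|yz|\}\approx|xz|+|xy'|-|xy|.$$
Hence $|yy'|\approx|xy'|-|xy|$, and both assertions follow.

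For (iii), put $\theta=\angle_x(y,z)$. We may assume that $|xy|$ is large. Comparison gives $(1-\cos\theta)\sinh|xy|\sinh|xz|\le\cosh|yz|$, and $|yz|\approx|xz|-|xy|$. So $1-\cos\theta\le Ce^{-2|xy|}$.

In (iv), triangles are uniformly thin, so every geodesic joining two points of $S$ stays within a uniform distance of $S$. By [8, Proposition 2.5.4], the closed convex hull of such a quasiconvex set lies in a uniform neighborhood of it. $\square$

The next lemma replaces Lemma 2. Its proof is the usual coarse Helly argument.

**Lemma 7** *For every finite datum there is $o\in M$ such that each $z_j$ lies between $o$ and $x_j$.*

*Proof* The set $H_j=\{y:\langle u_j,\exp_{z_j}^{-1}y\rangle\le0\}$ is closed and star-shaped about $z_j$. Let $K_j$ be its closed convex hull. By (1), $z_j\in H_i$ or $z_i\in H_j$. So the sets $K_j$ intersect pairwise.

Fix $\bar x\in M$, put $o_j=P_{K_j}(\bar x)$, and let $o=o_i$ be one of these points farthest from $\bar x$. Given $j$, take $y\in K_i\cap K_j$. By Lemma 6(i), both $o_j$ and $o$ lie between $\bar x$ and $y$. By (ii), $o$ lies between $o_j$ and $y$. Applying (i) twice at the point $o'=P_{K_j}(o)$, we get
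$$2|oo'|+|o_jy|\le(|oo'|+|o'o_j|)+(|oo'|+|o'y|)\approx|oo_j|+|oy|\approx|o_jy|.$$
Thus $|oo'|\approx0$. By (iv), $o$ is within a bounded distance of $H_j$. The assertion now follows from (i). $\square$

**Theorem 2** *Let the sectional curvatures of the Hadamard manifold $M$ lie in $[-\kappa^2,-1]$. There is a constant $C=C(\kappa,m)$ such that, for every monotone vector field on $M$, some $f\in\Gamma_0(M)$ satisfies*
$$d\big(J_\lambda(x),R^f_\lambda(x)\big)\le C+\tfrac12\log\big(1+d(x,J_\lambda(x))\big),\qquad\forall\lambda>0,\ \forall x\in\mathcal D(J_\lambda).$$

*Proof* By Lemma 1 it suffices to treat a finite datum. Order it so that $t_1\le\dots\le t_k$, and take $o$ from Lemma 7. For $0\le j\le k$, let $Q_j$ be the closed convex hull of $\{o,z_1,\dots,z_j\}$. Define $h_0=0$ and
$$h_j(y)=\min_{y'\in Q_{j-1}}\big\{h_{j-1}(y')+t_j|yy'|\big\}.$$
By induction, $h_j$ is convex and $t_j$-Lipschitz, and $h_j\ge h_{j-1}$ with equality on $Q_{j-1}$. Let $f=h_k$ on $Q_k$ and $f=+\infty$ elsewhere. Then $f\in\Gamma_0(M)$, and $f\ge h_j$ with equality on $Q_j$. In particular, $o$ minimizes $f$.

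Fix $j$ and write
$$z=z_j,\qquad x=x_j,\qquad w=R^f_{\lambda_j}(x),\qquad v=\lambda_j^{-1}\exp_w^{-1}x\in\partial f(w).$$
The subgradient inequality gives $\langle v,\exp_w^{-1}o\rangle\le0$, and also
$$\langle v,\exp_w^{-1}z\rangle\le h_j(z)-h_j(w)\le t_j|wz|. \tag{16}$$
Thus both $w$ and $z$ lie between $x$ and $o$. Put
$$L=|xz|=\lambda_jt_j,\qquad L'=|xw|=\lambda_j\|v\|,\qquad s=|L-L'|.$$
We have $|zw|\ge s$, and $|zw|\approx s$ by Lemma 6(ii). It remains to prove that $e^{2s}\le C(1+L)$. We may assume that $s\ge1$.

Suppose first that $L'>L$. Then $z$ lies between $w$ and $x$, so $\theta=\angle_w(z,x)\le Ce^{-s}$. By (16), $\cos\theta\le L/L'$. Hence
$$\frac1{1+L}\le\frac s{L+s}\le1-\cos\theta\le Ce^{-2s}.$$

Suppose now that $L'<L$. Then $w$ lies between $z$ and $x$, and $z$ lies between $o$ and $w$. If $w=o$, then $s\approx0$. Otherwise $w\in Q_l\setminus Q_{l-1}$ for some $l\ge1$. In that case $f(w)=f(y')+t_l|wy'|$ for some $y'\in Q_{l-1}$, which forces $\|v\|\ge t_l$.

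Apply Lemma 6(iv) to the union of the geodesics from $o$ to $z_1,\dots,z_l$. It shows that $w$ lies between $o$ and $z_i$ for some $i\le l$. Since
$$|oz|+|zw|+|wz_i|\approx|oz_i|\le|oz|+|zz_i|,$$
the point $w$ also lies between $z$ and $z_i$. If $z_i=z$, then again $s\approx0$. Otherwise
$$\theta=\angle_z(x,z_i)\le\angle_z(x,w)+\angle_z(w,z_i)\le Ce^{-s}.$$
By (1), $t_j\cos\theta\le t_i\le\|v\|$, so $\cos\theta\le L'/L$. Hence $1/L\le s/L\le1-\cos\theta\le Ce^{-2s}$. $\square$

## 5 The Role of the Curvature Bounds

We finish by showing that neither curvature bound in Theorem 2 can be omitted. In each of the following examples, $A$ is a continuous monotone vector field defined on all of $M$, and
$$\sup_{x}\Big\{d\big(J_1(x),R^f_1(x)\big)-\tfrac16\,d\big(x,J_1(x)\big)\Big\}=+\infty,\qquad\forall f\in\Gamma_0(M). \tag{17}$$

*Example 1* Let $M$ be any Hadamard manifold containing a complete, totally geodesic flat plane $\Pi$, which we identify with $\mathbb C$. Let $A$ be the complementary vector field of the nonexpansive mapping $x\mapsto iP_\Pi(x)$. On $\Pi$,
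$$A(z)=(1-i)z,\qquad J_1(x)=\frac{2+i}5\,x,\qquad A_1(x)=\frac{3-i}5\,x.$$
Given $f\in\Gamma_0(M)$, let $x$ maximize $f_1$ on the circle $|x|=r$ of $\Pi$. Then $\operatorname{grad}f_1(x)$ is orthogonal to the circle, whereas $A_1(x)$ has a tangential component of length $r/5$. By (2),
$$d\big(J_1(x),R^f_1(x)\big)\ge\frac r5=\frac1{\sqrt{10}}\,d\big(x,J_1(x)\big).$$
Letting $r\to\infty$ gives (17).

*Example 2* Let $N$ be $\mathbb R^2$ with the complete metric $g_N=ds^2+e^{s^2}d\theta^2$, whose curvature is $K_N=-(1+s^2)$. Let $M=\mathbb R\times N$ with the metric $dr^2+\cosh^2r\,g_N$. Its curvature operator has eigenvalues $-1$, $-1$ and $(K_N-\sinh^2r)/\cosh^2r$. So $M$ is a Hadamard manifold with sectional curvature at most $-1$.

For $j\ge1$, let $B_j\subset N$ be the closed disc of radius $2$ about $y_j=(10j,0)$. Choose a smooth function $\psi:N\to[1,3]$ with $|d\psi|\le2$, equal to $3$ at each $y_j$ and to $1$ outside the interiors of these discs. Put
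$$A(r,y)=\psi(y)\,r\,\partial_r.$$
If $Z=\alpha\partial_r+Y$, where $Y$ is tangent to $N$ and has $g_N$-norm $\beta$, then
$$\langle\nabla_ZA,Z\rangle=\psi\alpha^2+r\alpha\,d\psi(Y)+\psi\,r\sinh r\cosh r\,\beta^2\ge(|\alpha|-|r|\beta)^2.$$
Hence $A$ is monotone. The $r$-lines are geodesics, so
$$J_1(r,y)=\Big(\frac r{1+\psi(y)},y\Big),\qquad A_1=\frac{\psi}{1+\psi}\,r\,\partial_r.$$

Suppose that (17) fails for some $f$. By (2), the convex $C^1$ function $G=f_1$ satisfies
$$\|\operatorname{grad}G-A_1\|\le D+\tfrac16\|A_1\|$$
for some constant $D$. Thus $G(0,\cdot)$ is $D$-Lipschitz. For $r\ge0$ we also have
$$\partial_rG\ge\tfrac5{12}r-D\ \text{ everywhere},\qquad\partial_rG\ge\tfrac58r-D\ \text{ over }y_j,\qquad\partial_rG\le\tfrac7{12}r+D\ \text{ over }\partial B_j.$$
Integrating, we obtain for $r_0>0$ and $y\in\partial B_j$
$$G(r_0,y_j)-G(r_0+2,y)\ge\tfrac5{16}r_0^2-\tfrac7{24}(r_0+2)^2-D(2r_0+4).$$
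Fix $r_0$ so large that the right-hand side is positive and that $\partial_rG>0$ for $r\ge r_0-1$. Then fix $j$ with $10j-2>\cosh^2(r_0+2)$, and put $\delta=d_N(y_j,\cdot)$. By the choice of $r_0$, the function $y\mapsto G(r_0+\delta(y),y)$ attains its maximum over $B_j$ at an interior point $\bar y$.

Let $\gamma(h)=(r(h),y(h))$ be the geodesic of $M$ starting at $(r_0+\delta(\bar y),\bar y)$ with initial velocity a $g_N$-unit vector $Y$ tangent to $N$. If $\bar y\ne y_j$, we take $Y$ orthogonal to the gradient of $\delta$. Then $r'(0)=0$ and $r''(0)=\sinh r(0)\cosh r(0)$.

If $\bar y=y_j$, then $\delta(y(h))=|h|+o(h)$. Otherwise $(\delta\circ y)'(0)=0$. In that case, since $K_N\le-(10j-2)^2$ on $B_j$, the Hessian comparison theorem gives
$$(\delta\circ y)''(0)=\operatorname{Hess}_N\delta(Y,Y)\ge10j-2>r''(0).$$
In both cases $r(h)<r_0+\delta(y(h))$ for all small $h\ne0$. For such $h$,
$$G(\gamma(h))<G\big(r_0+\delta(y(h)),y(h)\big)\le G(\gamma(0)).$$
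This contradicts the convexity of $G$, and proves (17).
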